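# Necessary and Sufficient Conditions for the Convergence of the Primal-Dual Method of Multipliers

Claude

*Autonomous unpublished manuscript*

*Abstract*—The primal-dual method of multipliers (PDMM) is an unaveraged Peaceman-Rachford iteration for distributed optimisation. It is known to converge when every local cost is suitably curved, and to oscillate on some other problems. We determine exactly when it converges, for arbitrary closed, convex and proper costs. The primal iterates always approach a solution plus a finite sum of sinusoids, and a single eigenvalue test, independent of the step size, decides whether such sinusoids can occur. For consensus problems we then prove a dichotomy: PDMM converges for almost every choice of edge weights or for none. The two cases are separated by three combinatorial conditions, one of which is a weighted form of Hall's marriage condition. In particular, PDMM with random scalar weights solves every differentiable convex consensus problem with a unique minimiser if and only if the network has a fractional perfect matching. Finally, we establish geometric convergence for piecewise linear-quadratic and for nondegenerate smooth problems, without strong convexity at any node.

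## I. INTRODUCTION

Many estimation and learning tasks in sensor networks can be written as the minimisation of a sum of local convex costs under constraints between neighbouring nodes. The primal-dual method of multipliers (PDMM) of Zhang and Heusdens [1] is attractive for such tasks because each iteration consists only of local minimisations and one-way messages. Sherson, Heusdens and Kleijn [2] showed that PDMM is Peaceman-Rachford (PR) splitting applied to a lifted dual problem, and that averaging it with the identity gives the alternating direction method of multipliers (ADMM). Omitting the averaging often makes PDMM faster, but it also removes the general convergence guarantee.

The existing guarantees are sufficient conditions. In [2], primal convergence was obtained for strictly convex and differentiable costs, and a geometric rate for strongly convex and smooth costs. A simulation of an $\ell_1$ consensus problem showed that convexity alone is not enough. Heusdens and Zhang [3] later treated uniformly convex, nondifferentiable costs. For PR splitting in general, the standard results likewise assume some form of strict or uniform monotonicity [4], [5], [6], [7]. Without such an assumption, the time averages of the iterates are known to converge [8].

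These conditions require curvature at every node and in every direction. They exclude a relay node with no cost, a node that holds only a constraint, and a least squares node with fewer measurements than unknowns. They also make no use of the network topology.

This paper gives an exact answer in three parts.

1. For general edge constraints, PDMM converges from every initialisation if and only if the problem has no *resonance* (Theorem V.2). A resonance is a generalised eigenvector of the network that is compatible with the flat pieces and kinks of the costs at the solution.
2. For consensus problems, we identify exactly when resonances can be removed by weighting the edges. Whenever they can, almost every weighting removes them (Theorem VI.1). Curvature at a single node may then be enough for the whole network.
3. For two large classes of costs, the resulting convergence is geometric (Theorem VII.1).

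To our knowledge, no necessary and sufficient condition for general convex costs was previously available, for either PDMM or PR splitting.

Several of the underlying ideas have precedents. Dafermos and Slemrod [9] showed that contraction semigroups act as affine isometries on their limit sets. Holding and Lestas [10] described the limiting solutions of smooth, continuous-time saddle point dynamics by linear equations. Our eigenvalue test has the form of the Hautus observability test [11]. Two of our three combinatorial conditions parallel the accessibility and dilation conditions in Lin's theory of structural controllability [12], which was extended to symmetric networks in [13]. Generic properties of eigenvectors were studied for elliptic operators in [14] and for weighted graph Laplacians in [15]. These results do not cover our setting, in which the weights are matrices, enter both sides of the eigenvalue problem, and act on different subspaces at different nodes.

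Secs. II and III fix notation and collect standard tools. Sec. IV recalls PDMM and defines resonances, and Sec. V proves the general criterion. Sec. VI treats consensus problems and weight selection, and Sec. VII treats rates. Examples and conclusions follow in Secs. VIII and IX.

## II. NOMENCLATURE

All spaces are finite dimensional and Euclidean. We write $\Gamma_0$ for the closed, convex and proper functions, $f^*$ for the Fenchel conjugate, $\partial f$ for the subdifferential and $\mathrm{ri}$ for the relative interior.

The network is a simple undirected graph $(V,E)$ with $N\ge2$ nodes. The neighbours of node $i$ form the set $\mathcal N(i)$, and $\mathcal N(I)=\bigcup_{i\in I}\mathcal N(i)$. A *leaf* is a node with exactly one neighbour. A set of nodes is *independent* if it contains no two neighbours.

## III. BACKGROUND

**Definition III.1.** *Two-sided directions: For a convex set $\mathcal A$ and a point $q\in\mathcal A$, let*
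$$\mathrm{lin}(\mathcal A,q)=\{u \mid q\pm\epsilon u\in\mathcal A\ \text{ for some }\epsilon>0\}.$$

By convexity this is a subspace, and $q+u\in\mathcal A$ for all sufficiently small $u$ in it.

**Lemma III.1.** *If $\mathcal A'\subseteq\mathcal A$ is convex and $\mathrm{ri}\,\mathcal A'$ meets $q+\mathrm{lin}(\mathcal A,q)$, then $\mathcal A'\subseteq q+\mathrm{lin}(\mathcal A,q)$.*

*Proof.* Let $q'$ lie in the intersection and let $y\in\mathcal A'$. Then $q'$ is a strict convex combination of $y$ and a point of $\mathcal A'$, and $q$ is a strict convex combination of $q'$ and a point of $\mathcal A$. Hence $q$ is a strict convex combination of $y$ and a point of $\mathcal A$, which gives $y-q\in\mathrm{lin}(\mathcal A,q)$. $\square$

We also use four standard facts.

- **(B1)** A continuous self-map $T$ of a nonempty compact metric space has an invariant probability measure, and $T$ maps the support of this measure into itself [16].
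- **(B2)** The mean of a compactly supported probability measure lies in the relative interior of the convex hull of its support.
- **(B3)** Let $\mathcal R$ be a semialgebraic set of pairs $(W,p)$. Either its projection onto $W$ lies in the zero set of a nonzero polynomial, or there is an open ball on which a real analytic map $p(W)$ satisfies $(W,p(W))\in\mathcal R$. This follows from semialgebraic selection and Nash stratification [17].
- **(B4)** The subdifferential of a convex piecewise linear-quadratic function has a graph that is a finite union of polyhedra. A single-valued map with such a graph is piecewise affine [18].

## IV. THE RESONANCES OF A DISTRIBUTED PROBLEM

### A. The PDMM Iteration

Following [2], consider the problem
$$\min_x\ f(x)=\sum_{i\in V}f_i(x_i)\quad\text{s.t.}\quad A_{i|j}x_i+A_{j|i}x_j=b_{ij}\quad\forall\{i,j\}\in E,\tag{1}$$
with $f_i\in\Gamma_0$. On vectors indexed by directed edges, define $(Cx)_{i|j}=A_{i|j}x_i$, $d_{i|j}=b_{ij}/2$ and $(Pz)_{i|j}=z_{j|i}$. The constraints then read $(I+P)(Cx-d)=0$.

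We make two standing assumptions.

- The matrix $C$ has full column rank. This makes the primal update well defined for all $f\in\Gamma_0$, and it is automatic for consensus problems on connected graphs.
- A primal-dual solution exists, that is, a feasible $x$ and a vector $\lambda=P\lambda$ with $C^T\lambda\in\partial f(x)$.

For a step size $\rho>0$, let
$$x(z)=\arg\min_x\Big(f(x)-\langle C^Tz,x\rangle+\frac\rho2\|Cx-d\|^2\Big),$$
and set $\lambda(z)=z-\rho(Cx(z)-d)$ and $g(z)=C^T\lambda(z)$. Equivalently, $(x(z),\lambda(z))$ is the unique pair with
$$z=\lambda+\rho(Cx-d),\qquad C^T\lambda\in\partial f(x).\tag{2}$$
PDMM is the iteration $z^{(k+1)}=Tz^{(k)}$, $x^{(k+1)}=x(z^{(k)})$, where
$$Tz=P\big(\lambda(z)-\rho(Cx(z)-d)\big)=P\big(z-2\rho(Cx(z)-d)\big).\tag{3}$$
We say that *PDMM converges* if, for every $z^{(0)}$, the sequence $x^{(k)}$ converges to a solution of (1).

By (2) and the monotonicity of $\partial f$, the maps $x(\cdot)$ and $\lambda(\cdot)$ are Lipschitz. Comparing (2) with (3) gives
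$$\|Tz-Tz'\|^2=\|z-z'\|^2-4\rho\langle x(z)-x(z'),\,g(z)-g(z')\rangle,\tag{4}$$
so $T$ is nonexpansive.

The network enters our results through the symmetric matrices
$$D=C^TC\succ0,\qquad B=-C^TPC.$$
Both $D-B=C^T(I+P)C$ and $D+B=C^T(I-P)C$ are positive semidefinite. The kernel of $D-B$ consists of the differences of feasible points.

### B. Flat and Kinked Directions

Let $X^*$ be the solution set of (1), and let $G^*$ be the set of vectors $C^T\lambda$ arising from primal-dual solutions. Vectors in $C^T\ker(I-P)$ are orthogonal to differences of feasible points. It follows that, for any $x\in X^*$ and $g\in G^*$,
$$X^*=\partial f^*(g)\cap\{\text{feasible points}\},\qquad G^*=\partial f(x)\cap C^T\ker(I-P).\tag{5}$$
In particular, both sets are convex.

Fix $\bar x\in\mathrm{ri}\,X^*$ and $\bar g=C^T\bar\lambda\in\mathrm{ri}\,G^*$, where $P\bar\lambda=\bar\lambda$. Any such choice will do. The point $\bar z=\bar\lambda+\rho(C\bar x-d)$ is fixed by $T$.

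**Definition IV.1.** *The flat space and the kink space of node $i$ are*
$$F_i=\mathrm{lin}\big(\partial f_i^*(\bar g_i),\bar x_i\big),\qquad K_i=\mathrm{lin}\big(\partial f_i(\bar x_i),\bar g_i\big).$$
*We set $S_i=K_i^\perp$, and write $F$, $K$ and $S$ for the products of these spaces over all nodes.*

Thus $u\in F_i$ exactly when $f_i$ is affine on a segment $[\bar x_i-\epsilon u,\bar x_i+\epsilon u]$. Strict convexity gives $F_i=\{0\}$, and differentiability at $\bar x_i$ gives $K_i=\{0\}$. All subgradients at $\bar x_i$ have the same slope along a flat direction, so
$$F_i\perp K_i,\quad\text{that is,}\quad F_i\subseteq S_i.$$

**Definition IV.2.** *A resonance of (1) is a pair $(c,u)$ such that*
$$c\in[-1,1),\qquad u\in F\setminus\{0\},\qquad (cD-B)u\in K.\tag{6}$$

The step size does not appear in this definition.

## V. GENERAL CONVERGENCE RESULTS FOR PDMM

### A. Every Resonance Produces an Oscillation

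**Lemma V.1.** *If (1) has a resonance, then for every $\rho>0$ there is a nonempty open set of vectors $z^{(0)}$ for which $x^{(k)}$ does not converge.*

*Proof.* For small $u'\in F$ and $v'\in K$ we have $\bar x+u'\in\partial f^*(\bar g)$ and $\bar g+v'\in\partial f(\bar x)$. Since $u'\perp v'$,
$$f(\bar x+u')+f^*(\bar g+v')=\langle\bar x,\bar g\rangle+\langle u',\bar g\rangle+\langle\bar x,v'\rangle=\langle\bar x+u',\bar g+v'\rangle.$$
Therefore $\bar g+v'\in\partial f(\bar x+u')$.

Let $(c,u)$ be a resonance and write $c=\cos\omega$ with $\omega\in(0,\pi]$. If $\omega<\pi$, put
$$x^{(k)}=\bar x+\epsilon\cos(k\omega)u,\qquad \lambda^{(k)}=\bar\lambda-\epsilon\rho\,\frac{\sin k\omega}{\sin\omega}\,(cI+P)Cu.$$
If $\omega=\pi$, use the same $x^{(k)}$ with $\lambda^{(k)}=\bar\lambda$. In this second case (6) and $F\perp K$ give $u^T(D+B)u=0$, so $PCu=Cu$.

Since $C^T(cI+P)Cu=(cD-B)u\in K$, the first paragraph shows that $C^T\lambda^{(k)}\in\partial f(x^{(k)})$ for all $k$ when $\epsilon>0$ is small. The addition formulas for the sine, or the identity $PCu=Cu$ when $\omega=\pi$, give
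$$\lambda^{(k+1)}+\rho(Cx^{(k+1)}-d)=P\big(\lambda^{(k)}-\rho(Cx^{(k)}-d)\big).$$
By (2) and (3), the left-hand sides form a PDMM orbit $z^{(k)}$ whose primal iterates are the $x^{(k)}$ above.

On this orbit $\limsup_k\|x^{(k+1)}-x^{(k)}\|>0$. This quantity is a Lipschitz function of $z^{(0)}$, because $T$ is nonexpansive. It is therefore positive on an open set. $\square$

### B. Every Oscillation Consists of Resonances

**Theorem V.1.** *For every $\rho>0$ and every $z^{(0)}$,*
$$x^{(k)}=x^\circ+\sum_{r}\big(\cos(k\omega_r)\,p_r+\sin(k\omega_r)\,p'_r\big)+o(1).\tag{7}$$
*Here $x^\circ\in X^*$, the sum is finite, $\omega_r\in(0,\pi]$, and each nonzero $p_r$ or $p_r'$ forms a resonance with $c=\cos\omega_r$. If there is no resonance, then in addition $z^{(2k)}$ converges to a fixed point of $T^2$.*

*Proof.* *Step 1: the limit set.* By (4), $\|z^{(k)}-\bar z\|$ is nonincreasing. The set $\Omega$ of cluster points of the orbit is therefore nonempty and compact, satisfies $T\Omega\subseteq\Omega$, and lies on a sphere centred at $\bar z$. For $z\in\Omega$, with $x=x(z)$ and $g=g(z)$, (4) gives
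$$0=\langle x-\bar x,g-\bar g\rangle=\big[f(x)+f^*(\bar g)-\langle x,\bar g\rangle\big]+\big[f(\bar x)+f^*(g)-\langle\bar x,g\rangle\big].$$
Both brackets are nonnegative, so both vanish. Hence
$$x(z)\in\partial f^*(\bar g),\qquad g(z)\in\partial f(\bar x)\qquad\forall z\in\Omega.\tag{8}$$

*Step 2: reduction to $F$ and $K$.* By (B1), there is an invariant probability measure on $\Omega$. Let $\Sigma$ be its support, and let $\hat x$ and $\hat\lambda$ be the means of $x(z)$ and $\lambda(z)$. As $z$ and $Tz$ have the same mean, (2) and (3) give
$$(P-I)\hat\lambda=\rho(I+P)(C\hat x-d).$$
The two sides lie in orthogonal subspaces, so both are zero. By (5) and (8), $\hat x\in X^*$ and $C^T\hat\lambda\in G^*$.

Apply Lemma III.1 with $\mathcal A=\partial f^*(\bar g)$ and $q=\bar x$. Taking $\mathcal A'=X^*$ gives $X^*\subseteq\bar x+F$. By (B2), $\hat x$ lies in the relative interior of the convex hull of $x(\Sigma)$, so the lemma also applies to this hull. The same argument works for the subgradients. We obtain
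$$x(\Sigma)\subseteq\bar x+F,\qquad g(\Sigma)\subseteq\bar g+K.\tag{9}$$

*Step 3: linear dynamics on $\Sigma$.* Consider the subspace of vectors $e$ for which $C^Te=v+\rho Du$ with $u\in F$ and $v\in K$. This decomposition is unique, since $F\perp K$ and $D\succ0$. It therefore defines linear maps $u(e)$ and $v(e)$. Set
$$Qe=P\big(e-2\rho Cu(e)\big).$$
Then $\|Qe\|^2=\|e\|^2-4\rho\langle u(e),v(e)\rangle=\|e\|^2$.

By (2), (3) and (9), every $z\in\Sigma$ satisfies $x(z)=\bar x+u(z-\bar z)$ and $Tz-\bar z=Q(z-\bar z)$. Thus $Q$ is an orthogonal map of $\mathrm{span}(\Sigma-\bar z)$ onto itself.

Let $e$ be a complex eigenvector of this map, with eigenvalue $\mu=\cos\omega+\mathrm i\sin\omega$. Write $u=u(e)$ and $v=v(e)$. Multiplying $Qe=\mu e$ by $C^TP$ and by $C^T$ gives
$$\mu\,C^TPe=v-\rho Du,\qquad \mu(v+\rho Du)=C^TPe+2\rho Bu.$$
Eliminating $C^TPe$ yields
$$\rho(\cos\omega\,D-B)u=-\mathrm i\sin\omega\;v.\tag{10}$$
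If $\mu\ne1$, the real and imaginary parts of $u$ are therefore resonant or zero. If $\mu=1$, then $u\in\ker(D-B)$.

Fix $z'\in\Sigma$ and expand $e'=z'-\bar z$ in eigenvectors of $Q$. Then $x(T^kz')=\bar x+u(Q^ke')$ has the form (7), with no error term. Its constant term $x^\circ$ is feasible by (10). It is also the time average of points of the closed convex set $\partial f^*(\bar g)$. By (5), $x^\circ\in X^*$.

*Step 4: the original orbit.* Choose $k_n\to\infty$ such that $z^{(k_n)}\to z'$ and $Q^{-k_n}e'$ converges, to $e''$ say. For $k\ge k_n$, nonexpansiveness gives
$$\|x(z^{(k)})-\bar x-u(Q^ke'')\|\le\mathrm{const}\cdot\big(\|z^{(k_n)}-z'\|+\|Q^{-k_n}e'-e''\|\big).$$
The left-hand side therefore tends to zero. The vectors $e'$ and $e''$ have the same component in $\ker(Q-I)$, which proves (7).

If there is no resonance, then $x(T^kz')=x^\circ$ for all $k$. By (3), $T^2z'=z'-2\rho(I+P)(Cx^\circ-d)=z'$. Both $z'$ and $Tz'$ are thus fixed by $T^2$, and one of them is a cluster point of $z^{(2k)}$. As $T^2$ is nonexpansive, that point is the limit. $\square$

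### C. The Convergence Criterion

Lemma V.1 and Theorem V.1 together give the first main result.

**Theorem V.2.** *For any $\rho>0$, PDMM converges if and only if (1) has no resonance. In particular, it converges for all step sizes or for none.*

**Remark 1.** *If every cost is strictly convex, then $F=\{0\}$ and there is no resonance, whether or not the costs are differentiable. In general, let the columns of $E_F$ and $E_S$ be bases of $F$ and $S$, and put*
$$\Psi=(E_F^TDE_F)^{-1}E_F^TBE_F,\qquad \Theta=E_S^T(DE_F\Psi-BE_F).$$
*Then $(cD-B)E_Fa\in K$ if and only if $\Psi a=ca$ and $\Theta a=0$. So PDMM converges exactly when the pair $(\Theta,\Psi)$ has no unobservable eigenvalue other than $1$.*

**Remark 2.** *For two nodes with the constraint $x_1-x_2=0$, PDMM consists of two interleaved runs of classical PR splitting for $f_1+f_2$. Suppose the minimiser is unique. Then both proximal sequences of PR splitting converge to it from every starting point if and only if there is no $c\in[-1,1)$ and no nonzero $(u_1,u_2)\in F_1\times F_2$ with $cu_1-u_2\in K_1$ and $cu_2-u_1\in K_2$.*

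## VI. CONSENSUS PROBLEMS AND DISTRIBUTED WEIGHT SELECTION

A global step size cannot remove a resonance, but unequal edge weights can. We now determine exactly when they do.

### A. A Dichotomy for Weighted Consensus

Let the graph be connected and let $x_i\in\mathbb R^m$. Write the consensus constraints as
$$W_{ij}^{1/2}x_i-W_{ij}^{1/2}x_j=0,\qquad W_{ij}=W_{ji}\succ0.$$
Matrix-valued edge parameters of this kind already appear in the original formulation of PDMM [1].

The set $X^*$ does not depend on the weights $W=(W_{ij})$. Neither does $G^*=\{g\in\partial f(\bar x)\mid\sum_ig_i=0\}$. The spaces $F_i$ and $S_i$ are therefore independent of $W$. The last condition in (6) becomes
$$\sum_{j\in\mathcal N(i)}W_{ij}(cu_i-u_j)\perp S_i\qquad\forall i\in V.\tag{11}$$
By (5) and the inclusion $X^*\subseteq\bar x+F$, the minimiser is unique if and only if $\bigcap_iF_i=\{0\}$.

**Definition VI.1.** *Node $i$ is pinned if $S_i=\{0\}$. It is absorbing if $F_i\ne S_i$, unless it is a leaf whose neighbour $k$ satisfies $S_k\subseteq F_i$. A cluster is a connected component of the subgraph of unpinned nodes.*

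For example, every node with a strictly convex and differentiable cost is absorbing.

**Theorem VI.1.** *Consider a consensus problem with costs $f_i\in\Gamma_0$, and the following conditions.*

- *(C1) Every independent set $I$ satisfies*
$$\sum_{i\in I}\dim F_i\le\sum_{j\in\mathcal N(I)}\dim S_j.$$
- *(C2) Every cluster that contains a node with $F_i\neq\{0\}$ contains an absorbing node.*
- *(C3) The minimiser is unique or the graph is not bipartite.*

*If all three hold, then PDMM converges for every $\rho>0$ and every $W$ outside the zero set of a nonzero polynomial. If one of them fails, then for every $W$ and every $\rho>0$ the primal iterates fail to converge on a nonempty open set of initialisations.*

The proof occupies the next three subsections.

### B. Necessity of the Three Conditions

Fix any $W$. By Lemma V.1 it suffices to exhibit a resonance.

Suppose (C1) fails for $I$. Take $c=0$ and seek $u\in F$ supported on $I$. Since $I$ is independent, (11) holds automatically outside $\mathcal N(I)$. On $\mathcal N(I)$ it imposes fewer linear equations than there are unknowns, so a nonzero solution exists.

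Suppose (C2) fails for a cluster $Z$. Minimise $u^TBu/u^TDu$ over the nonzero $u\in F$ supported on $Z$. The quotient vanishes on vectors supported at one node, so its minimum $c$ lies in $[-1,0]$. At each $i\in Z$, a minimiser satisfies (11) with $F_i$ in place of $S_i$.

If $i\in Z$ and $F_i\neq S_i$, then $i$ is a leaf whose neighbour $k$ has $S_k\subseteq F_i$. The vector $cu_i-u_k$ then lies in $F_i$ and is $W_{ik}$-orthogonal to $F_i$, so it is zero. Thus (11) holds on $Z$. It also holds elsewhere, because every neighbour of $Z$ outside $Z$ is pinned.

Suppose (C3) fails. Choose a nonzero $\xi\in\bigcap_iF_i$, and set $u_i=\xi$ on one side of the bipartition and $u_i=-\xi$ on the other. Then (11) holds with $c=-1$.

### C. Sufficiency: Resonances of Fixed Frequency

The triples $(W,c,u)$ satisfying (6) form a semialgebraic set. By (B3) and Theorem V.2, it remains to prove the following claim:

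*If a resonance $(c(W),u(W))$ depends analytically on $W$ in an open ball, then one of (C1)–(C3) fails.*

We shrink the ball whenever convenient. In particular, we may assume that the support $U=\{i\mid u_i\ne0\}$ is constant on it.

For an edge $e=\{i,j\}$ and a symmetric matrix $M$, define the symmetric bilinear forms
$$q_e(M;y,h)=(cy_i-y_j)^TMh_i+(cy_j-y_i)^TMh_j,$$
$$a(y,h)=\sum_{e\in E}q_e(W_e;y,h)=y^T(cD-B)h.$$
Condition (11) says that $a(u,h)=0$ for all $h\in S$.

A dot denotes the derivative along a direction $\dot W$. For differentiable families $y(W)$ and $h(W)$, the derivative of $a(y,h)$ is
$$a(\dot y,h)+a(y,\dot h)+\dot c\,y^TDh+\sum_eq_e(\dot W_e;y,h).\tag{12}$$
Apply this to $a(u,u)=0$. Since $\dot u\in F\subseteq S$, we get
$$\dot c\,u^TDu+\sum_eq_e(\dot W_e;u,u)=0.\tag{13}$$
If $c\neq0$, there is a real $t\notin\{0,1\}$ with $t+1/t=2/c$. For any $\zeta\in\mathbb R^m$ we then have the factorisation
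$$q_e(\zeta\zeta^T;y,y)=c\,\langle\zeta,y_i-ty_j\rangle\,\langle\zeta,y_i-t^{-1}y_j\rangle.\tag{14}$$

**Lemma VI.1.** *If $c$ is constant on the ball, then (C1) or (C3) fails.*

*Proof.* By (13), $q_e(\zeta\zeta^T;u,u)=0$ for all $e$ and $\zeta$.

Suppose $c\ne0$. By (14), $u_i=t^{\pm1}u_j$ on every edge. As the graph is connected, all the $u_i$ are nonzero multiples of one vector, which lies in $\bigcap_iF_i$. An odd cycle would make an odd power of $t$ equal to $1$, which is impossible. Thus (C3) fails.

Suppose $c=0$. Then $\langle\zeta,u_i\rangle\langle\zeta,u_j\rangle=0$ for all $\zeta$ on every edge, so $U$ is independent. At a fixed $W$, consider the linear map $h\mapsto a(h,\cdot)$ from $\prod_{i\in U}F_i$ to the dual of $\prod_{j\in\mathcal N(U)}S_j$. Its kernel contains $u\ne0$.

Let $y\in\prod_{j\in\mathcal N(U)}S_j$ annihilate its range. Differentiate $a(u,y)=0$ with $y$ held fixed. Since $a(\dot u,y)=0$, (12) gives $u_i^TMy_j=0$ for every symmetric $M$ and every edge $\{i,j\}$ with $i\in U$. Hence $y=0$. The map is thus surjective but not injective, and (C1) fails for $I=U$. $\square$

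### D. Sufficiency: Resonances of Moving Frequency

Now suppose that $c$ is not constant. Shrink the ball so that $0<|c|<1$ and the gradient of $c$ is nowhere zero. Define
$$L_i=\mathrm{span}\{u_i(W)\mid W\text{ in the ball}\}\subseteq F_i,\qquad L=\prod_iL_i.$$
By analyticity, further shrinking does not change these spaces. We will show that, on and next to its support, the resonance sweeps out all of $S_i$, except possibly at leaves.

**Lemma VI.2.** *On a smaller ball, the following hold.*

*(i) The kernel of the form $a$ restricted to $L$ is spanned by $u$.*

*(ii) Fix $\xi\in S$ and a linear functional $\ell$ on $L$ with $\ell(u(W))\equiv0$. There is an analytic family $y(W)\in\xi+L$ such that $a(y,h)=\ell(h)$ for all $h\in L$, and*
$$q_e(M;u,y)=0\quad\text{for all edges }e\text{ and all symmetric }M.\tag{15}$$

*Proof.* (i) Shrink the ball so that the kernel has constant dimension. Each kernel vector $y$ then extends to an analytic family of kernel vectors, so (13) holds with $y$ in place of $u$.

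Rank one matrices span the symmetric matrices. Hence $\dot c\neq0$ along some direction that changes a single $W_e$ by $\zeta\zeta^T$. It follows that $q_e(\zeta\zeta^T;y,y)\ne0$ for every nonzero kernel vector $y$. By (14), this is impossible on a space of dimension two or more.

(ii) The functional $\ell-a(\xi,\cdot)$ vanishes at $u$. By (i), the equations for $y$ have a solution that is unique up to multiples of $u$. Imposing $y^TDu=0$ makes it unique and analytic.

Now differentiate $a(u,y)=0$ using (12). We have $a(\dot u,y)=\ell(\dot u)=0$, $a(u,\dot y)=0$ and $u^TDy=0$. What remains is (15). $\square$

**Lemma VI.3.** *Let $s\in U\cup\mathcal N(U)$ satisfy $L_s\neq S_s$. Then $s$ is a leaf, and its neighbour $k$ satisfies $u_k=cu_s\neq0$ throughout a smaller ball.*

*Proof.* Call a neighbour $k$ of $s$ *large* if $L_k\not\subseteq L_s$, and *small* otherwise. Choose $\nu\perp L_s$ that is orthogonal neither to $S_s$ nor to $L_k$ for any large $k$. Shrink the ball so that $\langle\nu,u_k\rangle\ne0$ for all large $k$.

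Choose $\xi\in S$ supported at $s$ with $\langle\nu,\xi_s\rangle=1$. Let $y$ be given by Lemma VI.2(ii) with $\ell=0$. Then $\langle\nu,y_s\rangle=1$, and $y_j\in L_j$ for $j\ne s$. On an edge $\{s,k\}$, (15) reads
$$(cu_s-u_k)^TMy_s+(cu_k-u_s)^TMy_k=0.\tag{16}$$
For small $k$, take $M=\nu\zeta^T+\zeta\nu^T$ with $\zeta$ arbitrary. For large $k$, take $M=\nu\nu^T$. This gives
$$u_k=cu_s\quad(k\text{ small}),\qquad c\langle\nu,y_k\rangle=1\quad(k\text{ large}).\tag{17}$$
Consequently, for large $k$ and all $h\in L$,
$$q_{sk}(\nu\nu^T;y,h)=0,\qquad q_{sk}(\nu\nu^T;u,h)=c\langle\nu,u_k\rangle\langle\nu,h_k\rangle.\tag{18}$$

*Case 1: there are two large neighbours $k$ and $l$.* At a fixed $W$, vary only the two weights
$$\dot W_{sk}=\frac{\nu\nu^T}{\langle\nu,u_k\rangle^2},\qquad\dot W_{sl}=-\frac{\nu\nu^T}{\langle\nu,u_l\rangle^2}.$$
By (13) and (18), $\dot c=0$. Differentiating $a(y,h)=0$ and using (18) gives $a(\dot y,h)=0$ for all $h\in L$. So $\dot y$ is a multiple of $u$. By (17), $\langle\nu,\dot y_k\rangle=0$, and hence $\dot y=0$. Differentiating (15) now yields $q_e(M;\dot u,y)=0$ for all $e$ and $M$.

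Let $j\in\mathcal N(k)$, and take $M=\zeta\zeta^T$ with $\langle\zeta,y_k\rangle\neq0$. The two planar vectors
$$\big(\langle\zeta,u_k\rangle,\langle\zeta,u_j\rangle\big),\qquad\big(\langle\zeta,\dot u_k\rangle,\langle\zeta,\dot u_j\rangle\big)$$
are both orthogonal to $(\langle\zeta,cy_k-y_j\rangle,\langle\zeta,cy_j-y_k\rangle)$. This last vector is nonzero because $c^2\ne1$. Therefore
$$\langle\zeta,u_k\rangle\langle\zeta,\dot u_j\rangle=\langle\zeta,\dot u_k\rangle\langle\zeta,u_j\rangle.$$
Since $y_k\neq0$, the identity extends by continuity to all $\zeta$. By linearity, $u_k^TW_{kj}\dot u_j=\dot u_k^TW_{kj}u_j$.

Let $h\in L$ equal $u_k$ at node $k$ and zero elsewhere. By (11),
$$a(\dot u,h)=\sum_{j\in\mathcal N(k)}u_k^TW_{kj}(c\dot u_k-\dot u_j)=\dot u_k^T\sum_{j\in\mathcal N(k)}W_{kj}(cu_k-u_j)=0.$$
On the other hand, differentiating $a(u,h)=0$ with $h$ held fixed and using (18) gives $a(\dot u,h)=-c\ne0$. This case cannot occur.

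*Case 2: there is exactly one large neighbour $k$.* Put $r=cu_s-u_k$ and $r'=cu_k-u_s$. We have $r\neq0$, and $W_{sk}r\perp S_s$ by (11) and (17). Thus $r\notin S_s$. Since $r'+cr=(c^2-1)u_s\in S_s$, also $r'\notin S_s$.

By (16),
$$\langle\zeta,r\rangle\langle\zeta,y_s\rangle=-\langle\zeta,r'\rangle\langle\zeta,y_k\rangle$$
as polynomials in $\zeta$, and the left-hand side is nonzero. The vector $r'$ is not parallel to $y_s\in S_s$, so by unique factorisation it is parallel to $r$. As $r'+cr\in S_s$, this forces $r'=-cr$. Hence $u_s=0$ and $y_s=cy_k$ throughout the ball. In particular $L_s=\{0\}$, and $L_j=\{0\}$ for all small neighbours $j$.

Let $a^\circ$ and $D^\circ$ be obtained from $a$ and $D$ by deleting all edges at $s$. For $h\in L$, the deleted terms of $a(y,h)$ sum to $(cy_k-y_s)^TW_{sk}h_k=0$. So $a^\circ(y,h)=0$ for all $h\in L$. Since $a^\circ$ ignores the component at $s$, it follows that $a^\circ(y,y)=0$ and $a^\circ(y,\dot y)=0$.

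Differentiate the first identity along $\dot W_{sk}=\nu\nu^T$. This gives $\dot c\,y^TD^\circ y=0$, while $\dot c\neq0$ by (13) and (18). As $y_k\ne0$, node $k$ has no neighbour other than $s$. Then (11) at $k$ gives $c\,u_k^TW_{sk}u_k=0$, a contradiction.

*Case 3: all neighbours are small.* By (17), $u_j=cu_s$ for all $j\in\mathcal N(s)$. Since $s\in U\cup\mathcal N(U)$, we have $u_s\ne0$. It remains to exclude two distinct neighbours $k$ and $l$.

Suppose they exist, and choose a nonzero $\zeta\in L_k$. Apply Lemma VI.2(ii) afresh, with $\xi=0$ and $\ell(h)=\langle\zeta,h_k-h_l\rangle$. The resulting family $\tilde y\in L$ is nonzero because $\ell\neq0$.

On each edge $\{s,j\}$, (15) reads $(c^2-1)u_s^TM\tilde y_j=0$. So $\tilde y$ vanishes on $\mathcal N(s)$. Testing $a(\tilde y,h)=\ell(h)$ with $h$ equal to $\tilde y_s$ at $s$ and zero elsewhere gives $c\sum_j\tilde y_s^TW_{sj}\tilde y_s=0$. So $\tilde y_s=0$ as well.

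Thus $a(\tilde y,\tilde y)=\ell(\tilde y)=0$ throughout the ball, and $a(\tilde y,\dot{\tilde y})=\ell(\dot{\tilde y})=0$. Differentiating along $\dot W_{sk}=I$ gives $\dot c\,\tilde y^TD\tilde y=0$, so $\dot c=0$. But (13) gives
$$\dot c\,u^TDu=c(1-c^2)\|u_s\|^2\neq0,$$
a contradiction. $\square$

*Completion of the proof of Theorem VI.1.* Apply Lemma VI.3 to each node in turn. A node $s\in\mathcal N(U)\setminus U$ has $u_s=0$, so $S_s=L_s=\{0\}$ and $s$ is pinned. Every node of $U$ has $F_i\ne\{0\}$ and is therefore unpinned. Hence $U$ is a nonempty union of clusters.

Let $s\in U$ have $F_s\ne S_s$. Then $L_s\neq S_s$, so $s$ is a leaf whose neighbour $k\in U$ satisfies $u_k=cu_s$. If $L_k\neq S_k$, the lemma would also give $u_s=cu_k$, contradicting $c^2\ne1$. Thus
$$S_k=L_k=L_s\subseteq F_s,$$
and $s$ is not absorbing. So $U$ contains no absorbing node, and (C2) fails. Together with Lemma VI.1, this proves the claim of Sec. VI-C. $\square$

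### E. Scalar Weights for Differentiable Costs

For differentiable costs, scalar weights suffice, and one choice serves all problems at once. By Tutte's theorem [19], the condition
$$|\mathcal N(I)|\ge|I|\quad\text{for every independent set }I\tag{19}$$
holds exactly when the nodes can be covered by disjoint edges and odd cycles. Equivalently, the graph has a fractional perfect matching. Connected regular graphs, Hamiltonian graphs and graphs with a perfect matching all qualify.

**Corollary VI.1.** *Let the graph be connected.*

*(i) If (19) holds, then almost every choice of scalars $w_{ij}>0$ has the following property. PDMM with $W_{ij}=w_{ij}I$ converges for every $\rho$, every dimension $m$, and all differentiable convex costs whose sum has a unique minimiser.*

*(ii) If (19) fails, there is such a problem, with quadratic costs, on which PDMM converges for no choice of positive definite weights.*

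*Proof.* (i) For each node $s$, consider the scalar problem with $f_s(x)=x^2$ and all other costs zero. It satisfies (C1)–(C3). Its resonances are the solutions of $B\phi=cD\phi$ with $c\neq1$, $\phi\ne0$ and $\phi_s=0$.

By Theorems V.2 and VI.1, for almost all weights no eigenvector with $c\ne1$ has a zero entry. The eigenvectors with $c=1$ are constant. Every eigenspace is therefore spanned by a single vector $\phi$ with no zero entry.

Fix such weights. For differentiable costs on $\mathbb R^m$ we have $K=\{0\}$, so any resonance has the form $u_i=\phi_i\xi$ with $\xi\neq0$. Then $\xi\in\bigcap_iF_i$, which contradicts uniqueness.

(ii) Let $I$ violate (19). Take $f_i=0$ on $I$ and $f_i(x)=\|x\|^2$ elsewhere. Then (C1) fails. $\square$

**Remark 3.** *Suitable weights require no network-wide information. Each edge may draw its weight once, independently, from any distribution with a density. The draw can be an arbitrarily small perturbation of a weight tuned by other means.*

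## VII. GEOMETRIC CONVERGENCE WITHOUT STRONG CONVEXITY

We return to the general problem (1). The first class below includes least squares, Huber, hinge and $\ell_1$ costs, as well as polyhedral constraints.

**Theorem VII.1.** *Suppose that one of the following holds.*

*(i) Every $f_i$ is piecewise linear-quadratic, and (1) has no resonance.*

*(ii) The function $f$ is twice continuously differentiable near $\bar x$, with $H=\nabla^2f(\bar x)$, and $\ker H\cap\ker(cD-B)=\{0\}$ for all $c\in[-1,1]$.*

*Then for every $\rho>0$ and $z^{(0)}$ there are $x^\circ\in X^*$, $\epsilon\ge0$ and $\gamma\in(0,1)$ such that $\|x^{(k)}-x^\circ\|\le\epsilon\gamma^k$ for all $k\geq1$.*

*Proof.* (i) By Theorem V.1, $z^{(2k)}$ converges to a fixed point $\hat z$ of $T^2$. By (2), (3) and (B4), $T^2$ is piecewise affine. Hence $R(w)=T^2(\hat z+w)-\hat z$ is nonexpansive and positively homogeneous on some ball $\|w\|\le r$, which it maps into itself.

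Let $\mathcal C$ be the set of $w$ in this ball with $R^kw\to0$. It is invariant under $R$. It is also compact, because $\lim_k\|R^kw\|$ is a Lipschitz function of $w$. By Dini's theorem there is an $n$ with $\|R^nw\|\le r/2$ on $\mathcal C$. Homogeneity improves this to $\|R^nw\|\le\|w\|/2$ on $\mathcal C$.

The sequence $z^{(2k)}-\hat z$ eventually lies in $\mathcal C$, so it converges geometrically. Since $T$ and $x(\cdot)$ are Lipschitz, the odd and even primal iterates converge geometrically. Their limits agree by Theorem V.2.

(ii) Here $K=\{0\}$ and $F\subseteq\ker H$, so there is no resonance. Also $X^*-\bar x\subseteq F\cap\ker(D-B)=\{0\}$. Hence $x^{(k)}\to\bar x$ and $g(z^{(k)})\to\bar g$.

Let $\Pi$ be the orthogonal projection onto $\mathrm{ran}(C)+\mathrm{ran}(PC)$, the subspace used in [2]. It commutes with $P$, and $x(z)=x(\Pi z)$. Therefore $\Pi z^{(k+1)}=\Pi T(\Pi z^{(k)})$. By (2) and (3), $C^Tz^{(k)}\to C^T\bar z$ and $C^TPz^{(k)}\to C^TP\bar z$. Thus $\Pi z^{(k)}\to\Pi\bar z$.

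Since $H+\rho D\succ0$, the implicit function theorem shows that $\Pi T$, as a map on $\mathrm{ran}(\Pi)$, is differentiable at $\Pi\bar z$. Its derivative $J$ is the corresponding projected PDMM map for the cost $\frac12x^THx$ with $d=0$.

This quadratic problem also satisfies (ii), so the argument just given shows that $J^k\to0$. The spectral radius of $J$ is therefore less than one, and in a suitable norm $\Pi T$ contracts distances to $\Pi\bar z$ near that point. The claim follows. $\square$

For the weights of Corollary VI.1(i), the kernel condition in (ii) reduces to $\sum_i\nabla^2f_i(\bar x_i)\succ0$. Every individual Hessian may be singular.

## VIII. EXAMPLES

### A. The $\ell_1$ Consensus Problem

Let $f_i(x)=|x-a_i|$ with distinct scalars $a_i$. If $N$ is odd, the median node is pinned and all other nodes have $F_i=S_i=\mathbb R$. If $N$ is even, every node has $F_i=S_i=\mathbb R$. In both cases no node is absorbing, so (C2) fails. The kind of oscillation observed numerically in [2] thus occurs on every connected graph, for all weights and all step sizes.

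### B. The Role of the Topology

Take three nodes with $f_1(x)=x^2$ and $f_2=f_3=0$.

- On a path with node 1 in the middle, the set $\{2,3\}$ violates (C1). For all weights there is an oscillation of period four.
- On a path with node 1 at one end, $u_1=0$ and (11) force the other two components to vanish in turn. PDMM converges for all weights. This is the zero forcing argument of network controllability [20].
- On the triangle, eliminating $c$ and $u$ from (11) leaves $w_{12}^2(w_{13}+w_{23})=w_{13}^2(w_{12}+w_{23})$. So PDMM converges if and only if $w_{12}\ne w_{13}$. The usual choice of equal weights fails.

### C. A Single Curved Node

Consider a ring and let $m\ge2$. Node 1 has the cost $\|x\|^2$, and each other node holds the indicator function of a hyperplane. Assume the hyperplanes have a common point. The solution is the minimum norm solution of a linear system.

Node 1 has $\dim F_1=0$ and $\dim S_1=m$. Every other node has $\dim F_i=\dim S_i=m-1$. Condition (C1) follows from (19), and (C2) and (C3) are immediate. By Theorems VI.1 and VII.1, PDMM converges geometrically for almost all matrix weights, although only node 1 contributes to the decrease in (4).

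## IX. CONCLUSIONS

We have characterised the convergence of synchronous PDMM for arbitrary convex costs. The method can fail only through sinusoidal modes that move the primal variables along flat pieces of the costs and the subgradients within kinks. For consensus problems, generic edge weights remove all such modes unless one of three explicit obstructions is present, in which case no weights do.

The criteria depend on the geometry of the costs at the solution, although Corollary VI.1 requires no knowledge of that geometry. The rates in Theorem VII.1 are not explicit and may be slow close to a resonance. Two questions remain open: how to choose weights that optimise these rates, and what form the combinatorial criterion takes for general edge constraints.

## REFERENCES

[1] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018.

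[2] T. Sherson, R. Heusdens and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," arXiv:1706.02654, 2017.

[3] R. Heusdens and G. Zhang, "Distributed optimisation with linear equality and inequality constraints using PDMM," arXiv:2309.12897, 2023.

[4] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[6] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] R. S. Burachik, B. I. Caldwell, C. Y. Kaya, W. M. Moursi and M. Saurette, "On the Douglas-Rachford and Peaceman-Rachford algorithms in the presence of uniform monotonicity and the absence of minimizers," arXiv:2201.06661.

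[8] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, "Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems," arXiv:2501.07807, 2025.

[9] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, 1973.

[10] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics, Parts I and II," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[11] M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," *Indag. Math.*, vol. 31, 1969.

[12] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[13] T. Menara, D. S. Bassett and F. Pasqualetti, "Structural controllability of symmetric networks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[14] K. Uhlenbeck, "Generic properties of eigenfunctions," *Amer. J. Math.*, vol. 98, 1976.

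[15] C. Poignard, T. Pereira and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: structural genericity properties," *SIAM J. Appl. Math.*, vol. 78, 2018.

[16] P. Walters, *An Introduction to Ergodic Theory*. Springer, 1982.

[17] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[19] W. T. Tutte, "The 1-factors of oriented graphs," *Proc. Amer. Math. Soc.*, vol. 4, 1953.

[20] N. Monshizadeh, S. Zhang and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.
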